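# A reverse Faber–Krahn inequality for convex sets of prescribed diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, among planar convex sets of given diameter $d$, the disk is the unique maximizer of $\lambda_1A^2$, where $\lambda_1$ is the first Dirichlet eigenvalue and $A$ is the area. Equivalently, the Faber–Krahn ratio of a convex set never exceeds its isodiametric ratio. The exponent $2$ cannot be lowered. This determines the lowest parabola $y=Cx^2$ lying above the Blaschke–Santaló diagram of the triplet $(d,\lambda_1,A)$. We also prove the corresponding inequality in every dimension, with the circumradius in place of the diameter.

## 1 Introduction

The inequalities between three homogeneous shape functionals are encoded in a planar set, their Blaschke–Santaló diagram. We refer to [3] for a geometric example and to [1, 6, 7] for diagrams involving the first Dirichlet eigenvalue
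$$\lambda_1(\Omega):=\min_{u\in H^1_0(\Omega)\setminus\{0\}}\frac{\int_\Omega|\nabla u|^2}{\int_\Omega u^2}.$$
Let $\mathcal K$ be the class of planar convex bodies, and let $A$, $P$ and $d$ denote the area, the perimeter and the diameter. In [6], Ftouhi introduced the diagram
$$\mathcal D_3:=\{(d(\Omega),\lambda_1(\Omega))\ |\ \Omega\in\mathcal K,\ A(\Omega)=1\}$$
and described it as the region between the graphs of two continuous functions $f\le g$ on $[2/\sqrt\pi,+\infty)$. From the inequalities of Makai [9] and Pólya [11], he deduced that
$$\frac{\pi^2}{4}x^2<f(x)\le g(x)<\frac{\pi^2}{4}\Big(2x+\frac4x\Big)^2,\tag{1}$$
with $f(x)\sim\frac{\pi^2}4x^2$ and $g(x)\sim\pi^2x^2$ at infinity.

The highest parabola $y=Cx^2$ lying below $\mathcal D_3$ is therefore known. In the present paper we ask the opposite question, which does not seem to have been raised: *which is the lowest such parabola lying above $\mathcal D_3$, and where does it touch the diagram?*

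The upper bound in (1) is far from sharp near the disk. Moreover, the simulations of [6] indicate that the extremal shapes jump along the graph of $g$, so that $g$ is unlikely to have a simple expression. The answer is nevertheless explicit. Let $j=2.4048\ldots$ be the first positive zero of the Bessel function $J_0$.

**Theorem 1.** *For every $\Omega\in\mathcal K$,*
$$\lambda_1(\Omega)\le\frac{\pi^2j^2}{4}\left(\frac{d(\Omega)}{A(\Omega)}\right)^2,\tag{2}$$
*with equality if and only if $\Omega$ is a disk.*

In arbitrary dimension, writing $|\cdot|$ for the volume, we obtain the following result.

**Theorem 2.** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a convex body contained in a ball $B$. Then*
$$\lambda_1(\Omega)\,|\Omega|^2\le\lambda_1(B)\,|B|^2,$$
*with equality if and only if $\Omega=B$.*

Let us comment on these statements and compare them with earlier work.

- Together with the Faber–Krahn inequality, (2) reads
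$$1\le Y\le X,\qquad\text{where}\quad Y:=\frac{\lambda_1A}{\pi j^2}\quad\text{and}\quad X:=\frac{\pi d^2}{4A}.$$
Thus, at fixed diameter, the disk minimizes $\lambda_1A$ and maximizes $\lambda_1A^2$. For every smaller exponent than $2$, the supremum is infinite (Corollary 9).

- The closest result that we know is the inequality of Payne and Weinberger [10]. Combined with $P\le\pi d$, it gives $Y-1\le c\,(X-1)$ with $c=J_1(j)^{-2}-1\approx2.71$. The sharper area–perimeter inequality conjectured by Antunes and Freitas [1] leads in the same way to $c=\pi^2/j^2\approx1.71$. Theorem 1 gives $c=1$. For elongated sets, namely $d/\sqrt A\ge3.15$, the upper bound in (1) remains better than (2).

- One cannot replace $d$ by the smaller quantity $P/\pi$ in (2), since $\lambda_1A^2/P^2$ tends to $\pi^2/4>j^2/4$ along thin rectangles. This contrasts with the Cheeger constant, whose analogous bound passes through the perimeter, see [4, Lemma 3.2].

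- Theorem 2 follows by combining the bound of Pólya and Szegő [12], extended to all dimensions by Freitas and Krejčiřík [5], with the Blaschke–Santaló inequality. It implies (2) for centrally symmetric sets. In general, Jung's theorem only yields (2) with an extra factor $4/3$.

- The Pólya–Szegő bound cannot prove Theorem 1: it exceeds the right-hand side of (2) for every body of constant width other than the disk (Remark 10). In that class, $\lambda_1$ alone is maximized by the Reuleaux triangle, as recently shown by Bogosel [2]. We keep the method of prescribed level lines of [12], but replace homothetic level sets by Minkowski combinations of $\Omega$ and $-\Omega$ that become more symmetric as they shrink.

**Outline of the paper.** Section 2 contains the proofs of the two theorems. Section 3 gives some consequences and two open questions. The numerical constants in the proof of Theorem 1 come from an explicit recurrence, which is derived in the appendix.

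## 2 Proof of Theorems 1 and 2

We use the following notations:

- $B_1$ is the closed unit ball centered at the origin, and $e_\theta:=(\cos\theta,\sin\theta)$.
- $h_\Omega$ is the support function of $\Omega$, and $\Omega^\circ:=\{y\ |\ x\cdot y\le1\text{ for all }x\in\Omega\}$ is its polar body. The eigenvalue of a convex body is that of its interior.
- For a function or a measure on $\mathbb R/2\pi\mathbb Z$, the bracket $\langle\cdot\rangle$ denotes its integral divided by $2\pi$. We call it *even* (resp. *odd*) if it is preserved (resp. changes sign) under $\theta\mapsto\theta+\pi$.

### 2.1 Some classical results

The facts of convex geometry recalled here can be found in [13].

The mixed volume $V$ is translation invariant and nondecreasing in each argument. If $\nu$ is the outer unit normal of $K$, then
$$nV(K,\dots,K,L)=\int_{\partial K}h_L(\nu)\,d\mathcal H^{n-1}.$$

In the plane, $h=h_\Omega$ is a Lipschitz function of $\theta$. Wherever it is differentiable, $h^2+h'^2$ is the squared norm of the boundary point with normal $e_\theta$. The distribution $\mu_h:=h+h''$ is a nonnegative measure, namely the image of arclength under the Gauss map, and $A(\Omega)=\pi\langle h\mu_h\rangle$. For every Lipschitz function $\varphi$,
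$$\langle\varphi\,\mu_h\rangle=\langle\varphi h-\varphi'h'\rangle.\tag{3}$$
The notation $\mu_h$ and formula (3) extend by linearity to differences of support functions.

**Theorem 3** (Pólya–Szegő [12], Freitas–Krejčiřík [5, Theorem 3]). *If the origin is interior to the convex body $\Omega\subset\mathbb R^n$, then*
$$\lambda_1(\Omega)\le\frac{\lambda_1(B_1)}{n|\Omega|}\int_{\partial\Omega}\frac{d\mathcal H^{n-1}}{h_\Omega(\nu)}.$$

**Theorem 4** (Blaschke–Santaló inequality, see [13, Chapter 10]). *If the centroid of the convex body $\Omega\subset\mathbb R^n$ is the origin, then $|\Omega|\,|\Omega^\circ|\le|B_1|^2$, with equality only for ellipsoids.*

### 2.2 The case of the circumradius

*Proof of Theorem 2.* We may assume that the centroid of $\Omega$ is the origin and that $B=z+B_1$. For $p,q\in B_1$,
$$(p-z)\cdot(q+z)\le\tfrac14|p+q|^2\le1.$$
Hence $\Omega-2z\subset\Omega^\circ$.

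For every unit vector $\nu$, the point $\nu/h_\Omega(\nu)$ belongs to $\Omega^\circ$, so $1/h_\Omega(\nu)\le h_{\Omega^\circ}(\nu)$. The properties of mixed volumes and Theorem 4 give
$$\frac1n\int_{\partial\Omega}\frac{d\mathcal H^{n-1}}{h_\Omega(\nu)}\le V(\Omega,\dots,\Omega,\Omega^\circ)\le V(\Omega,\Omega^\circ,\dots,\Omega^\circ)\le|\Omega^\circ|\le\frac{|B_1|^2}{|\Omega|}.\tag{4}$$
The inequality now follows from Theorem 3.

In the case of equality, $\Omega$ is a centered ellipsoid, and so $\Omega\subset B_1\subset\Omega^\circ$. Equality in the third inequality of (4) means that $h_\Omega(\nu)=h_{\Omega^\circ}(\nu)$ on the boundary of the ellipsoid $\Omega^\circ$. Therefore $\Omega=\Omega^\circ=B_1=B$. $\square$

### 2.3 The case of the diameter

Throughout this section, $\Omega\in\mathcal K$ and $d(\Omega)=2$. We have to prove that $\lambda_1(\Omega)A(\Omega)^2\le\pi^2j^2$.

We write $h_\Omega=w+v$, with $w$ even and $v$ odd. For $\sigma\in[0,1]$, the function $w+\sigma v$ is the support function of
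$$\Omega^\sigma:=\tfrac{1+\sigma}2\,\Omega+\tfrac{1-\sigma}2\,(-\Omega).$$
All these bodies have the width function $2w$, hence diameter $2$, and $\Omega^0\subset B_1$. The measures $\mu_w\pm\mu_v$ correspond to $\pm\Omega$ and are nonnegative. Consequently,
$$w>0,\qquad\max w=1,\qquad w^2+w'^2\le1\ \text{ a.e.},\qquad|\mu_v|\le\mu_w.\tag{5}$$

A translation of $\Omega$ leaves $w$ unchanged and adds a function $\xi\cdot e_\theta$ to $v$. We choose the origin so that $\|v/w\|_\infty$ is minimal. This is the classical Minkowski center, see [8]. We set
$$\tau:=\frac vw,\qquad t:=\|\tau\|_\infty.$$
We have $t<1$, because $|v|<w$ when the origin is any interior point. Finally, we define
$$a:=\langle w\mu_w\rangle=\langle w^2-w'^2\rangle,\qquad N:=\Big\langle\frac{\mu_w}w\Big\rangle=1+\Big\langle\frac{w'^2}{w^2}\Big\rangle,$$
$$D:=-\langle v\mu_v\rangle=\langle v'^2-v^2\rangle,\qquad\Theta:=\frac Da,\qquad\beta:=D+t(N-a).$$
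By parity,
$$A(\Omega^\sigma)=\pi(a-\sigma^2D).\tag{6}$$
In particular, $0<a\le1\le N$ and $\Theta<1$.

#### 2.3.1 Two lemmas on the asymmetry

**Lemma 5.** *The following inequalities hold:*

1. $\Theta\ge3t^2$.
2. $b:=-\big\langle\frac\tau w\,\mu_v\big\rangle\le\beta$.
3. $\Gamma:=\big\langle\frac{t^2-\tau^2}{w}\,\mu_w\big\rangle\ge t^2a+D-\frac98\big(\beta+t^2(N-1)\big)$.

*Proof.* All the terms vanish if $t=0$, so we assume that $t>0$.

The compact set $E:=\{e_\theta\ |\ \tau(\theta)=t\}$ lies in no open half-plane $\{x\cdot\xi>0\}$. Otherwise, translating $\Omega$ by $-\varepsilon\xi$ would decrease $\max\tau=\|\tau\|_\infty$. Since $\tau$ is odd, $E$ contains no pair of opposite points. By Carathéodory's theorem, the origin is thus interior to a triangle with vertices in $E$. These vertices alternate on the circle with their opposites. We obtain angles $\theta_1<\dots<\theta_6$ such that
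$$\theta_{i+3}=\theta_i+\pi\qquad\text{and}\qquad\tau(\theta_i)=(-1)^it.\tag{7}$$

*Assertion 1.* On an interval of length $\ell<\pi$, the integral $\int(\varphi'^2-\varphi^2)$ with prescribed boundary values $p,q$ is minimized by the solution of $\varphi''+\varphi=0$. Its minimum is
$$\frac{(p^2+q^2)\cos\ell-2pq}{\sin\ell}.$$
We apply this to $v$ and to $w$ on the intervals $[\theta_1,\theta_2]$, $[\theta_2,\theta_3]$ and $[\theta_3,\theta_4]$, whose lengths we call $\ell_3$, $\ell_1$ and $\ell_2$. Set $w_i:=w(\theta_i)$ and $x_i:=w_i\sin\ell_i$. Since $\ell_1+\ell_2+\ell_3=\pi$, we find
$$\pi(D-3t^2a)\ge4t^2\sum_{\rm cyclic}\frac{(w_1^2+w_2^2)\cos\ell_3-w_1w_2}{\sin\ell_3}=4t^2\,\frac{\sum_ix_i^2-\sum_{i<k}x_ix_k}{\sin\ell_1\sin\ell_2\sin\ell_3}\ge0.$$

*Assertion 2.* By (5),
$$b-D=-\big\langle\tau\,(w^{-1}-w)\,\mu_v\big\rangle\le t\,\big\langle(w^{-1}-w)\,\mu_w\big\rangle=t(N-a).$$

*Assertion 3.* We start from the pointwise inequality
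$$\tau'^2+9(t^2-\tau^2)\ge6|\tau'|\sqrt{t^2-\tau^2}.$$
On each of the six arcs given by (7), the integral of $|\tau'|\sqrt{t^2-\tau^2}$ is at least $\pi t^2/2$. The mean of the right-hand side is therefore at least $9t^2$, which proves that
$$\langle\tau'^2\rangle\ge9\langle\tau^2\rangle.$$
Using (3) and $v=\tau w$, we deduce that
$$b=\Big\langle\tau'^2-\tau^2-\tau^2\frac{w'^2}{w^2}\Big\rangle\ge\frac89\langle\tau'^2\rangle-t^2(N-1).$$
Formula (3) also gives $D+\langle\tau^2w\mu_w\rangle=\langle w^2\tau'^2\rangle$. As $w\le1$,
$$\Gamma\ge\langle(t^2-\tau^2)w\mu_w\rangle=t^2a+D-\langle w^2\tau'^2\rangle\ge t^2a+D-\frac98\big(b+t^2(N-1)\big).$$
We conclude with the second assertion. $\square$

The next lemma reduces the problem to sets of moderate asymmetry.

**Lemma 6.** *If $t>0$, there exists $\sigma\in(0,1]$ such that*
$$\lambda_1(\Omega)A(\Omega)^2\le\lambda_1(\Omega^\sigma)A(\Omega^\sigma)^2$$
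*and such that the parameter $t$ of $\Omega^\sigma$ lies in $(0,0.184]$.*

*Proof.* By homogeneity, the origin is still a minimizing center for $\Omega^\sigma$. The parameters of this body are thus $t_*=\sigma t$ and $\Theta_*=\sigma^2\Theta$.

Since $\frac{1+\tau}{1+\sigma\tau}\ge\frac{1-t}{1-\sigma t}$, we have $\Omega\supset\frac{1-t}{1-\sigma t}\,\Omega^\sigma$. Domain monotonicity and (6) give
$$\lambda_1(\Omega)A(\Omega)^2\le\frac{\rho(1)^2}{\rho(\sigma)^2}\,\lambda_1(\Omega^\sigma)A(\Omega^\sigma)^2,\qquad\text{where }\ \rho(\sigma):=\frac{1-\sigma^2\Theta}{1-\sigma t}.$$
Let $\sigma$ maximize $\rho$ on $[0,1]$. As $\rho'(0)=t>0$, we have $\sigma>0$, and hence $\rho'(\sigma)\ge0$. This condition and Lemma 5 yield
$$\frac{t_*}{1-t_*}\ge\frac{2\Theta_*}{1-\Theta_*}\ge\frac{6t_*^2}{1-3t_*^2}.$$
Thus $3t_*^2-6t_*+1\ge0$, and so $t_*\le1-\sqrt{2/3}<0.184$. $\square$

#### 2.3.2 A comparison with symmetric slices

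For $\gamma\in(0,\pi/2]$, we set
$$a_\gamma:=\frac2\pi(\gamma+\sin\gamma\cos\gamma),\qquad N_\gamma:=\frac2\pi(\gamma+\cot\gamma).$$
These are the values of $a$ and $N$ for the slice $B_1\cap\{|x_2|\le\sin\gamma\}$. As $a_\gamma$ increases from $0$ to $1$, the formulas
$$\Phi(a_\gamma^2):=a_\gamma N_\gamma,\qquad\Phi(0):=8/\pi^2$$
define a continuous function on $[0,1]$, with $\Phi(1)=1$.

**Lemma 7.** *We have $aN\le\Phi(a^2)$. Moreover, $\Phi$ is convex.*

*Proof.* ***The inequality.*** Write $\min w=\sin\gamma_0$, with $\gamma_0\in(0,\pi/2]$, and set $k:=1/(2\sin^2\gamma_0)$. Then
$$N+ka=\langle1+kw^2+(w^{-2}-k)w'^2\rangle.$$
Let $p:=\sqrt{1-w^2}$ and $y:=|w'|$, so that $y\le p$ by (5). The function inside the bracket equals
$$1+k-(2k-w^{-2})\,py-k(p-y)^2-w^{-2}y(p-y).$$
We drop the last two terms, which are nonpositive. We have $2k\ge w^{-2}$, and the even function $w$ runs through $[\sin\gamma_0,1]$ at least four times. Hence
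$$N+ka\le1+k-\frac2\pi\int_{\sin\gamma_0}^1(2k-z^{-2})\sqrt{1-z^2}\,dz=N_{\gamma_0}+ka_{\gamma_0}.$$
The derivative of $\gamma\mapsto N_\gamma+ka_\gamma$ is $\frac2\pi\cos^2\gamma\,(\sin^{-2}\gamma_0-\sin^{-2}\gamma)$, so this function is minimal at $\gamma_0$. Thus $N+ka\le N_\gamma+ka_\gamma$ for every $\gamma$. Choosing $\gamma$ with $a_\gamma=a$, we get $N\le N_\gamma$.

***The convexity.*** Direct differentiation gives
$$\Phi'(a_\gamma^2)=\frac{N_\gamma}{2a_\gamma}-\frac1{4\sin^2\gamma},\qquad\frac{d}{d\gamma}\Phi'(a_\gamma^2)=\frac{\chi(2\gamma)\cos\gamma}{8\sin^3\gamma\,(\gamma+\sin\gamma\cos\gamma)^2},$$
where $\chi(x):=x^2+x\sin x\cos x-2\sin^2x$. The inequality $\chi\ge0$ on $[0,\pi]$ is a known one, of Wilker type. It follows from $\chi(0)=\chi'(0)=0$ and $\chi''(x)=4\sin x\,(\sin x-x\cos x)\ge0$. $\square$

#### 2.3.3 The test function

We set
$$c_1:=1+1.578\,t^2+3.17\,t^4,\qquad c_2:=1.073+2.09\,t^2.$$

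**Lemma 8.** *If $t\le0.184$, then for every $m\in[0,1.3]$,*
$$\frac{\lambda_1(\Omega)}{j^2}\,(a-0.665\,D)\le c_1N+c_2\beta+m\Big(\frac98\big(\beta+t^2(N-1)\big)-t^2a-D\Big).$$

*Proof.* ***The level sets.*** For $r\in[0,1]$, let
$$\eta(r):=\frac{2r+r^3}3,\qquad s(r):=\eta'(r)=\frac23+r^2,\qquad H(r,\theta):=r\,w(\theta)+\eta(r)\,v(\theta).$$
Since $0\le\eta\le r$, the function $H(r,\cdot)$ is the support function of a convex set $\Omega_r$. We have $\Omega_0=\{0\}$ and $\Omega_1=\Omega$, and (6) gives $A(\Omega_r)=\pi(r^2a-\eta^2D)$.

The derivative $\partial_rH=w(1+s\tau)$ is bounded below by some $c>0$. Hence $\Omega_r+c(r'-r)B_1\subset\Omega_{r'}$ for $r<r'$. It follows that
$$G(x):=\min\{r\ |\ x\in\Omega_r\}$$
is Lipschitz on $\Omega$, and that $\{G=r\}=\partial\Omega_r$.

Suppose that $G$ is differentiable at a point $x\in\partial\Omega_r$, with $0<r<1$, and let $e_\theta$ be an outer normal to $\Omega_r$ at $x$. The function $y\mapsto H(G(y),\theta)-y\cdot e_\theta$ is nonnegative and vanishes at $x$. Therefore $|\nabla G(x)|=1/\partial_rH(r,\theta)$.

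***The Rayleigh quotient.*** Let $U(r):=J_0(jr)$ and $u:=U\circ G\in H^1_0(\Omega)$. By the coarea formula,
$$\int_\Omega|\nabla u|^2=2\pi\int_0^1U'^2\,\Big\langle\frac{r\mu_w+\eta\mu_v}{w(1+s\tau)}\Big\rangle\,dr,\qquad\int_\Omega u^2=2\pi\int_0^1U^2\,(ra-\eta sD)\,dr.$$

For $|x|\le x_0<1$, we have $(1-x_0^2)(1+x)\le(1-x_0^2)(1+x_0)\le\frac{32}{27}$, and so
$$\frac1{1+x}=\frac{1-x}{1-x_0^2}-\frac{x_0^2-x^2}{(1-x_0^2)(1+x)}\le\frac{1-x}{1-x_0^2}-\frac{27}{32}(x_0^2-x^2).$$
We take $x=s\tau$ and $x_0=st$, and integrate against the nonnegative measure $(r\mu_w+\eta\mu_v)/w$. The odd terms have zero mean, which leaves
$$\Big\langle\frac{r\mu_w+\eta\mu_v}{w(1+s\tau)}\Big\rangle\le\frac{rN+\eta s\,b}{1-s^2t^2}-\frac{27}{32}\,rs^2\,\Gamma.$$

Let $\mathbb E_0$ and $\mathbb E_1$ be the averages on $[0,1]$ with respect to $U^2r\,dr$ and $U'^2r\,dr$. Since $\int_0^1U'^2r\,dr=j^2\int_0^1U^2r\,dr$ and $b\le\beta$, we obtain
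$$\frac{\lambda_1(\Omega)}{j^2}\Big(a-\mathbb E_0\Big[\frac{s\eta}r\Big]D\Big)\le\mathbb E_1\Big[\frac1{1-s^2t^2}\Big]N+\mathbb E_1\Big[\frac{s\eta/r}{1-s^2t^2}\Big]\beta-\frac{27}{32}\,\mathbb E_1[s^2]\,\Gamma.$$

***The constants.*** As $s\le5/3$ and $t\le0.184$, we have $(1-s^2t^2)^{-1}\le1.104$. The values (11) computed in the appendix give
$$\mathbb E_1\Big[\frac1{1-s^2t^2}\Big]\le1+t^2\,\mathbb E_1[s^2]+1.104\,t^4\,\mathbb E_1[s^4]\le c_1,$$
$$\mathbb E_1\Big[\frac{s\eta/r}{1-s^2t^2}\Big]\le\mathbb E_1[s\eta/r]+1.104\,t^2\,\mathbb E_1[s^3\eta/r]\le c_2.$$
They also give $\mathbb E_0[s\eta/r]\le0.665$ and $\frac{27}{32}\mathbb E_1[s^2]\ge1.3$. The quantities $N$, $D$, $\beta$ and $\Gamma$ are nonnegative, so the left-hand side in the statement is at most $c_1N+c_2\beta-m\Gamma$. The third assertion of Lemma 5 ends the proof. $\square$

#### 2.3.4 Proof of Theorem 1

Disks satisfy (2) with equality. If $t=0$, then $\Omega=\Omega^0\subset B_1$, and Theorem 2 gives both the inequality and its equality case. It remains to prove the strict inequality when $t>0$. By Lemma 6, we may assume that $0<t\le0.184$.

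***Reduction to three values of the area.*** Set $q:=a^2\in(0,1]$. We multiply the inequality of Lemma 8 by $a$. On the right-hand side, $aN$ has a positive coefficient, so Lemma 7 allows us to replace it by $\Phi(q)$. Since $A(\Omega)=\pi a(1-\Theta)$, we get
$$\frac{\lambda_1(\Omega)A(\Omega)^2}{\pi^2j^2}\le\frac{L_m(q,\Theta)}{M(\Theta)},$$
where
$$M(\Theta):=\frac{1-0.665\,\Theta}{(1-\Theta)^2}=\sum_{k\ge0}(1+0.335\,k)\,\Theta^k$$
and
$$L_m(q,\Theta):=c_1\Phi(q)+\Big(c_2+\frac98m\Big)\big(q\Theta+t(\Phi(q)-q)\big)+m\Big(\frac98t^2\big(\Phi(q)-\sqrt q\big)-(t^2+\Theta)\,q\Big).$$
We need $L_m<M$ for one value of $m\in[0,1.3]$.

We have
$$\partial_\Theta L_m=q\,(c_2+m/8)<1.31<M'(\Theta).$$
As $\Theta\ge3t^2$ by Lemma 5, it is enough to consider $\Theta=3t^2$. For this value,
$$M\ge M_0:=1+4t^2+15t^4+54t^6,$$
and, writing $\Phi$ for $\Phi(q)$,
$$L_m(q)=c_1\Phi+c_2\big((\Phi-q)t+3qt^2\big)+m\Big(\frac98(\Phi-q)\,t+\frac98(\Phi-\sqrt q)\,t^2-\frac58\,q\,t^2\Big).\tag{8}$$

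By Lemma 7, this is a convex function of $q\in[0,1]$. Let $q_1:=a_{\pi/3}^2$. We choose $m=0$ on $[0,q_1]$ and $m=1.3$ on $[q_1,1]$. By convexity, it suffices to check that $L_m(q)<M_0$ at the endpoints of these two intervals.

***The point $q=0$, with $m=0$.*** Here $\Phi=8/\pi^2<0.811$, and
$$L_0(0)\le0.811\,(1+1.073\,t+2.1\,t^2)\le0.972+1.71\,t^2<M_0.$$

***The point $q=1$, with $m=1.3$.*** Here $\Phi=1$, and since $t>0$,
$$L_{1.3}(1)=1+3.9845\,t^2+9.44\,t^4<M_0.$$

***The point $q=q_1$, with both values of $m$.*** From $a_{\pi/3}=\frac23+\frac{\sqrt3}{2\pi}$ and $N_{\pi/3}=\frac23+\frac2{\pi\sqrt3}$, we find
$$0.8879<q_1<0.888,\qquad\Phi<0.9746,\qquad\Phi-q_1<0.0866,\qquad\Phi-\sqrt{q_1}<0.0323.$$
Substitution in (8) gives
$$L_0(q_1)\le0.9746+0.093\,t+4.397\,t^2+0.181\,t^3+8.66\,t^4,$$
$$L_{1.3}(q_1)\le L_0(q_1)+0.127\,t-0.674\,t^2.$$
For $t\le0.184$, we have $0.127\,t-0.674\,t^2\ge0$ and $0.181\,t^3\le0.034\,t^2$. Both $L_0(q_1)$ and $L_{1.3}(q_1)$ are therefore at most $0.975+0.22\,t+3.76\,t^2+9\,t^4$. Hence
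$$M_0-L_m(q_1)\ge Q(t):=0.025-0.22\,t+0.24\,t^2+6\,t^4+54\,t^6.$$
The polynomial $Q$ is convex, with $Q(0.16)>0.0007$ and $-0.011<Q'(0.16)<0$. Its tangent line at $0.16$ shows that
$$Q(t)>0.0007-0.011\times0.024>0\qquad\text{on }[0,0.184].$$
This completes the proof. $\square$

## 3 Further results and comments

### 3.1 Optimal exponents and consequences

**Corollary 9.**

1. *The set of values of $\lambda_1A^2/d^2$ on $\mathcal K$ is the interval $\big(\frac{\pi^2}4,\frac{\pi^2j^2}4\big]$.*
2. *Among planar convex bodies of given diameter, $\lambda_1A^\alpha$ is maximized by disks, and only by them, if $\alpha\ge2$. It is unbounded if $\alpha<2$.*
3. *The same dichotomy holds for $\lambda_1(\Omega)|\Omega|^\alpha$ among convex bodies of $\mathbb R^n$ of given circumradius, with balls as maximizers.*

*Proof.* The functional in the first assertion is continuous along Minkowski combinations, so its range is an interval. The lower endpoint is given by (1) and the asymptotics of $f$, and the upper one by Theorem 1.

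For $\alpha\ge2$, we multiply the inequalities of Theorems 1 and 2 by $|\Omega|^{\alpha-2}$. This factor is maximal for the ball, by the isodiametric inequality in the first case and by inclusion in the second.

For $\alpha<2$, the slices $B_1\cap\{|x_n|\le\varepsilon\}$ have diameter $2$, circumradius $1$ and volume of order $\varepsilon$, while $\lambda_1\ge\pi^2/(4\varepsilon^2)$. $\square$

**Remark 10.** Let $\Omega\in\mathcal K$ have constant width $d$, so that $P=\pi d$. For every choice of interior origin, the Cauchy–Schwarz inequality gives
$$\frac{j^2}{2A}\int_{\partial\Omega}\frac{d\mathcal H^1}{h_\Omega(\nu)}\ge\frac{j^2P^2}{4A^2}=\frac{\pi^2j^2d^2}{4A^2}.$$
Equality requires $h_\Omega(\nu)$ to be constant almost everywhere on $\partial\Omega$. Since $\Omega$ is strictly convex, this happens only for the disk. This is why the level sets in Lemma 8 cannot be taken homothetic.

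**Remark 11.** The torsional rigidity $T$ satisfies
$$T(\Omega)\int_{\partial\Omega}\frac{d\mathcal H^{n-1}}{h_\Omega(\nu)}\ge n|\Omega|^2\,\frac{T(B_1)}{|B_1|},$$
see [5, Proposition 1]. Together with (4), this yields a reverse Saint-Venant inequality: every convex body $\Omega$ contained in a ball $B$ satisfies
$$\frac{T(\Omega)}{|\Omega|^3}\ge\frac{T(B)}{|B|^3}.$$

### 3.2 Conclusion

The diagram $\mathcal D_3$ lies between the parabolas $y=\frac{\pi^2}4x^2$ and $y=\frac{\pi^2j^2}4x^2$. Neither coefficient can be improved, and the upper parabola meets the diagram only at the point corresponding to the disk.

We leave two questions open. The first is whether, for $n\ge3$, Theorem 2 remains true when $B$ is only assumed to have the same diameter as $\Omega$. Our proof covers the centrally symmetric case.

The second is whether every planar convex body satisfies $A\le\frac\pi2\,d\,\dot r$, where $\dot r$ is the maximal conformal radius. Equality holds for the disk, and asymptotically for thin rectangles. In view of the bound $\lambda_1\le j^2/\dot r^2$ of [12], a positive answer would strengthen Theorem 1.

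## Appendix: Computation of the Bessel moments

The function $U(r)=J_0(jr)$ satisfies $(rU')'+j^2rU=0$ and $U(1)=0$. For $k\ge2$, we multiply the equation by $r^kU$ and integrate by parts. This gives
$$\mathbb E_1[r^k]=\mathbb E_0[r^k]+\frac{k^2}{2j^2}\,\mathbb E_0[r^{k-2}].\tag{9}$$
We also have
$$\big(r^{k+2}(U'^2+j^2U^2)\big)'=k\,r^{k+1}U'^2+(k+2)\,j^2r^{k+1}U^2.$$
The integral of the left-hand side over $[0,1]$ is $U'(1)^2$ for every $k\ge0$. Comparing with the case $k=0$, we obtain
$$k\,\mathbb E_1[r^k]+(k+2)\,\mathbb E_0[r^k]=2.\tag{10}$$

Relations (9) and (10) determine all the even moments from $j^2=5.78318596\ldots$. Rounded to five decimals, the first ones are:

| $k$ | $2$ | $4$ | $6$ | $8$ |
|---|---|---|---|---|
| $\mathbb E_0[r^k]$ | $0.21806$ | $0.07934$ | $0.03702$ | $0.02007$ |
| $\mathbb E_1[r^k]$ | $0.56389$ | $0.38099$ | $0.28397$ | $0.22491$ |

Since $s=\frac23+r^2$ and $\eta/r=\frac13(2+r^2)$, expanding the products gives
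$$\begin{gathered}1.577<\mathbb E_1[s^2]<1.578,\qquad\mathbb E_1[s^4]<2.865,\qquad\mathbb E_0[s\eta/r]<0.665,\\ \mathbb E_1[s\eta/r]<1.073,\qquad\mathbb E_1[s^3\eta/r]<1.886.\end{gathered}\tag{11}$$

## References

[1] P. Antunes and P. Freitas, New bounds for the principal Dirichlet eigenvalue of planar regions, *Experiment. Math.* 15 (2006), 333–342.

[2] B. Bogosel, Shape optimization under minimal width and constant width constraints, arXiv:2610.36382.

[3] A. Delyon, A. Henrot and Y. Privat, The missing $(A,D,r)$ diagram, arXiv:2005.05749.

[4] Z. Fattah, Blaschke–Santaló diagram for the volume, the diameter, and the Cheeger constant, arXiv:2609.00337.

[5] P. Freitas and D. Krejčiřík, A sharp upper bound for the first Dirichlet eigenvalue and the growth of the isoperimetric constant of convex domains, *Proc. Amer. Math. Soc.* 136 (2008), 2997–3006; arXiv:0710.5475.

[6] I. Ftouhi, Improved description of Blaschke–Santaló diagrams via numerical shape optimization, arXiv:2501.01228.

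[7] I. Ftouhi and J. Lamboley, Blaschke–Santaló diagram for volume, perimeter, and first Dirichlet eigenvalue, *SIAM J. Math. Anal.* 53 (2021), 1670–1710.

[8] B. Grünbaum, Measures of symmetry for convex sets, in *Convexity*, Proc. Sympos. Pure Math. 7, Amer. Math. Soc., 1963, 233–270.

[9] E. Makai, On the principal frequency of a membrane and the torsional rigidity of a beam, in *Studies in Mathematical Analysis and Related Topics*, Stanford Univ. Press, 1962, 227–231.

[10] L. E. Payne and H. F. Weinberger, Some isoperimetric inequalities for membrane frequencies and torsional rigidity, *J. Math. Anal. Appl.* 2 (1961), 210–216.

[11] G. Pólya, Two more inequalities between physical and geometrical quantities, *J. Indian Math. Soc. (N.S.)* 24 (1960), 413–419.

[12] G. Pólya and G. Szegő, *Isoperimetric Inequalities in Mathematical Physics*, Ann. of Math. Stud. 27, Princeton Univ. Press, 1951.

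[13] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, second edition, Cambridge Univ. Press, 2014.
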